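# Common nonmonotone equilibrium problems in high dimension need Θ(Ndκ²) bits of communication unless local work is exponential

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much communication is needed to solve common nonmonotone equilibrium problems in high dimension. Each of $N\ge2$ processors can evaluate one $L$-Lipschitz operator on $\mathbb R^d$, and the operators have a common Minty solution of norm at most $D$. Let $\varepsilon$ be the target residual and $\kappa=LD/\varepsilon\ge600$. If $q$ evaluations are allowed and $d\ge\kappa^4\ln(\kappa q)$, then every randomized protocol in the coordinator model needs $\Omega(Nd\kappa^2)$ bits. Even with messages of unlimited size, it needs $\Omega(N\kappa^2)$ messages and $\Omega(\kappa^2)$ rounds. With suitable parameters, the parallel hybrid algorithm of Suantai, Yambangwai and Cholamjiak attains the last two bounds, and a quantized variant attains all three. In contrast, $O(Nd\kappa\log\kappa)$ bits suffice if the operators are monotone, or if each processor may make $(200\kappa)^d$ evaluations.

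**MSC:** 47J25; 65K15; 68Q11; 90C33

**Keywords:** Nonmonotone equilibrium problems; Minty condition; Parallel hybrid algorithm; Communication complexity; Lower bounds

## 1 Introduction

Let $F_1,\dots,F_N:\mathbb R^d\to\mathbb R^d$ be continuous, and put $\psi_i(s,t)=\langle F_i(s),t-s\rangle$. The common equilibrium problem for these bifunctions asks for a point $s$ with

$$\psi_i(s,t)\ge0\quad\text{for all }t\in\mathbb R^d,\ i=1,\dots,N, \tag{1.1}$$

that is, for a common zero of the $F_i$. In place of monotonicity, one assumes that there is a common Minty solution, namely a point $x^*$ with

$$\langle F_i(x),x-x^*\rangle\ge0\quad\text{for all }x\in\mathbb R^d,\ i=1,\dots,N. \tag{1.2}$$

In 2016, Dinh and Kim [7] gave projection methods for one general bifunction under the Minty condition. In 2018, Iyiola et al. [10] added an inertial term. Suantai, Yambangwai and Cholamjiak [14] then treated $N$ bifunctions in parallel. For (1.1), their method reads as follows.

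**Algorithm 1.1** ([14]) Fix $\rho>0$, $\sigma\in(0,1)$, inertial parameters $\theta_n$ and points $s_0,s_1$. Let $C_1^i=\mathbb R^d$.

*Step* 1: Put $t_n=s_n+\theta_n(s_n-s_{n-1})$ and $u_n^i=t_n-F_i(t_n)/\rho$.

*Step* 2: Let $w_n^i$ be the first of the vectors $F_i(t_n+\sigma^m(u_n^i-t_n))$, $m=0,1,\dots$, for which $\langle w_n^i,t_n-u_n^i\rangle\ge\frac\rho2\|t_n-u_n^i\|^2$.

*Step* 3: Let $x_n^i$ be the projection of $t_n$ onto $C_{n+1}^i=C_n^i\cap\{x:\langle w_n^i,x-u_n^i\rangle\le0\}$.

*Step* 4: Let $s_{n+1}$ be a point among the $x_n^i$ that is farthest from $s_n$, and repeat.

Every iteration sends a full vector to every processor. One may try to save communication by doing more local work between exchanges, by compressing the vectors, or by contacting only some processors. We prove that in high dimension no combination of these devices improves the worst-case order, unless the local work is exponential in $d$. In the notation of the abstract, the optimal number of bits is $\Theta(Nd\kappa^2)$, although announcing a known solution to all processors would take only $O(Nd\log\kappa)$ bits.

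For one operator, an $O(\varepsilon^{-2})$ iteration bound under a Minty-type condition is due to Dang and Lan [6]. Anagnostides et al. [2] gave a polynomial-time algorithm, and showed that finding the Minty solution itself can take exponentially many evaluations. Compressed methods for distributed variational inequalities were developed in [5].

The closest communication lower bounds concern convex problems. Tsitsiklis and Luo [15] and Korhonen and Alistarh [11] proved bit bounds with logarithmic dependence on $1/\varepsilon$. Bounds for linear systems, regression and linear programs appear in [9, 16]. Arjevani and Shamir [3] bounded the number of rounds under a structural restriction on the algorithm, and Woodworth et al. [17] did so under a restriction on the number of local oracle calls. We know of no earlier bit lower bound for (1.1)–(1.2) that is both linear in $Nd$ and polynomial in $1/\varepsilon$.

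Hiding a chain of random directions is a standard technique [12, 17]. By itself it does not force long messages, because a vector weakly correlated with the next direction is enough to advance along the usual chains. Our construction divides the work unequally. The first operator excludes everything except small balls around a sequence of points. The other operators vanish outside these balls, so a rough description of the next ball is useless to the processors that hold them.

## 2 Preliminaries

Fix $N\ge2$ and $L,D,\varepsilon>0$, and put $\kappa=LD/\varepsilon$. An *instance* is a family $F_1,\dots,F_N$ with the following properties:

(A1) each $F_i$ is $L$-Lipschitz on $\mathbb R^d$;

(A2) condition (1.2) holds for some $x^*$ with $\|x^*\|\le D$.

A point $x$ is an *$\varepsilon$-solution* if $\max_i\|F_i(x)\|\le\varepsilon$. Since $\|F_i(t_n)\|=\rho\|t_n-u_n^i\|$, this is the approximate form of the stopping test in [14]. We write $t_+=\max\{t,0\}$ and $\chi(t)=\min\{1,t_+\}$.

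**Definition 2.1** A *protocol* is run by a coordinator and $N$ processors, which know $N,d,L,D,\varepsilon$ and share a random seed. Only processor $i$ can evaluate $F_i$, and it obtains exact values at arbitrary points. The coordinator repeatedly chooses a processor and sends it a message. That processor makes finitely many adaptive evaluations and replies. Finally, the coordinator outputs a point.

Each action of a party is a measurable function of the seed and of the messages and operator values that this party has received. Memory and computing time are unrestricted. In one *round*, each processor receives at most one message.

**Definition 2.2** A message is a nonempty binary string or an arbitrary list of real numbers. A string of length $l$ has *cost* $\min\{l,d\}$, and any other message has cost $d$. The cost of a run is the total cost of the coordinator's messages. Replies are free.

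Thus the cost is at most the number of bits sent, if all messages are binary. It is also at most $d$ times the number of messages, and at most $Nd$ times the number of rounds.

**Lemma 2.3** ([4, Lemma 2.2]) *If $b$ is uniform on the unit sphere of $\mathbb R^n$, $v$ is a unit vector and $0\le t<1$, then $\Pr(\langle b,v\rangle\ge t)\le e^{-nt^2/2}$.*

The next lemma is the usual extragradient estimate.

**Lemma 2.4** *Assume* (A1) *and* (A2). *Let $F_i(s)\ne0$, $u=s-F_i(s)/(2L)$ and $w=F_i(u)$. Then $\langle w,s-u\rangle\ge L\|s-u\|^2$. Moreover, every $x$ with $\langle w,x-u\rangle\le0$, and in particular $x^*$, satisfies*

$$\Big\langle\frac w{\|w\|},s-x\Big\rangle\ge\frac{\|F_i(s)\|}{6L}. \tag{2.1}$$

*Proof* We have $\|w-F_i(s)\|\le\frac12\|F_i(s)\|$. Hence $\|w\|\le\frac32\|F_i(s)\|$ and $\langle w,s-u\rangle\ge\|F_i(s)\|^2/(4L)=L\|s-u\|^2$. Finally, $\langle w,s-x\rangle\ge\langle w,s-u\rangle$. □

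Taking $s=x=x^*$ shows that $F_i(x^*)=0$.

## 3 Main results

We begin with the upper bounds. The following method uses the cut of Algorithm 1.1 together with random rounding as in [1].

**Algorithm 3.1** *Step* 1: The coordinator starts each processor with one bit. All parties set $s_1=0$ and $n=1$.

*Step* 2: Each processor reports whether $\|F_i(s_n)\|>\varepsilon$. If this holds for no $i$, or if $n>144\kappa^2$, the coordinator outputs $s_n$.

*Step* 3: The coordinator selects one $i$ with $\|F_i(s_n)\|>\varepsilon$. That processor computes $g=w/\|w\|$ as in Lemma 2.4 with $s=s_n$. It rounds each coordinate of $\sqrt d\,g$ randomly and without bias to an adjacent integer, and returns the resulting vector $\zeta$.

*Step* 4: The coordinator sends $\zeta$ to all processors. All parties put

$$s_{n+1}=s_n-\frac{\varepsilon}{6L}\,\frac{\zeta}{\sqrt d},$$

increase $n$ by one, and return to Step 2.

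**Theorem 3.2** *Assume* (A1), (A2) *and $\kappa\ge1$.*

(i) *For $\rho=2L$, $\theta_n=0$ and $s_1=0$, Algorithm* 1.1 *reaches an $\varepsilon$-solution within $36\kappa^2$ iterations.*

(ii) *Algorithm* 3.1 *outputs an $\varepsilon$-solution with probability at least $2/3$. It uses at most $300N\kappa^2$ evaluations, $O(\kappa^2)$ rounds and $O(Nd\kappa^2)$ bits, replies included.*

*Proof* (i) By Lemma 2.4, the line search accepts $m=0$, and $x^*\in C_n^i$ for all $n$ and $i$. The projection inequality gives

$$\|s_{n+1}-x^*\|^2\le\|s_n-x^*\|^2-\|s_{n+1}-s_n\|^2 .$$

If $s_n$ is not an $\varepsilon$-solution, then $\|s_{n+1}-s_n\|>\varepsilon/(6L)$ by (2.1) and Step 4. This can happen at most $36\kappa^2$ times.

(ii) The vector $\zeta/\sqrt d$ has mean $g$ and mean squared norm at most $5/4$. By (2.1), each update decreases $\|s_n-x^*\|^2$ in conditional expectation by at least $\frac34(\varepsilon/6L)^2$. Without the cutoff in Step 2, the expected number of updates is therefore at most $48\kappa^2$. Markov's inequality gives the success probability.

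There are at most $(N+1)(144\kappa^2+1)\le300N\kappa^2$ evaluations. Since $\sum_j|\zeta_j|\le2d$, the vector $\zeta$ can be written with $4d$ bits, using signs and unary notation. □

We now construct the hard instances. Let $T\ge2$ be an integer and $\gamma=1/50$. Let $a_1,b_1,\dots,a_T,b_T$ be orthonormal vectors, and let $\iota_0,\dots,\iota_{T-1}\in\{2,\dots,N\}$. Put $a_{T+1}=0$ and

$$z_k=\sum_{j=1}^k(a_j+b_j),\qquad U_k=\{x:\|x-z_k\|<1/4\},\qquad 0\le k\le T .$$

For $\tau\ge0$, define

$$\pi_k(x,\tau)=\chi\big(2\max\{\langle a_k,x\rangle,\langle b_k,x\rangle,\langle a_{k+1},x\rangle\}-\tau\big),\qquad \Phi(x,\tau)=\sum_{k=1}^T\pi_k(x,\tau)(a_k+b_k).$$

For $e=x-x'$, we have

$$\|\Phi(x,\tau)-\Phi(x',\tau)\|^2\le8\sum_k\big(\langle a_k,e\rangle^2+\langle b_k,e\rangle^2+\langle a_{k+1},e\rangle^2\big)\le16\|e\|^2 .$$

Consequently,

$$\|\Phi(x,\tau)-\Phi(x',\tau')\|\le4\|x-x'\|+\sqrt{2T}\,|\tau-\tau'|. \tag{3.1}$$

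Since $\gamma\sqrt{2/T}\le1/6$, the contraction principle shows that the equation

$$g=x-\Phi(x,\gamma\|g\|/T) \tag{3.2}$$

has a unique solution $g=G(x)$. Define

$$F_1(x)=\Big(1-\frac{\gamma}{\|G(x)\|}\Big)_+G(x),\qquad F_i(x)=-\sum_{k:\ \iota_k=i}\Big(\frac14-\|x-z_k\|\Big)_+a_{k+1}\quad(i\ge2), \tag{3.3}$$

with $F_1(x)=0$ when $G(x)=0$.

Informally, processor $\iota_k$ learns $a_{k+1}$ by evaluating its operator in $U_k$. With $a_{k+1}$, processor 1 can learn $b_{k+1}$. This vector must then be described accurately to the unknown processor $\iota_{k+1}$.

For $0\le h<T$, we also need truncated operators. Define $\Phi^h$ by keeping the terms $k\le h$ of $\Phi$ and replacing $a_{h+1}$ by $0$. Define $G^h$ and $F_1^h$ from $\Phi^h$ by (3.2) and (3.3), with the same $T$. For $i\ge2$, define $F_i^h$ by keeping the terms $k\le h$ in (3.3), unchanged.

Let $Q_h$ be the orthogonal projection onto $\{a_k,b_k:k\le h\}^\perp$. We call a point $x$ *$h$-lucky* if

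$$\max\{\langle a_j,x\rangle,\langle b_j,x\rangle\}>\frac{\gamma}{2T}\|Q_hx\|\quad\text{for some }j\in\{h+1,\dots,T\}.$$

**Lemma 3.3** *The operators* (3.3) *have the following properties.*

(i) *Each $F_i$ is $6$-Lipschitz, and $\langle F_i(x),x-z_T\rangle\ge\|F_i(x)\|^2$ for all $x$.*

(ii) *If $\max_i\|F_i(x)\|\le\gamma$, then $x\in U_T$.*

(iii) *If $h<T$ and $x$ is not $h$-lucky, then $x\notin U_k$ for all $k>h$, and $F_i(x)=F_i^h(x)$ for all $i$.*

(iv) *For all $x$, $\|\sum_iF_i(x)\|\ge\frac12\max_i\|F_i(x)\|$.*

*Proof* Write $g=G(x)$, $\tau=\gamma\|g\|/T$, $t_k=\pi_k(x,\tau)$ and $y=\Phi(x,\tau)=x-g$.

(i) By (3.1) and (3.2),

$$\|G(x)-G(x')\|\le5\|x-x'\|+\tfrac16\|G(x)-G(x')\|,$$

so $G$ is $6$-Lipschitz. The map $g\mapsto(1-\gamma/\|g\|)_+g$ is the identity minus the projection onto a ball, and is therefore nonexpansive. Hence $F_1$ is $6$-Lipschitz.

If $t_k<1$, then $t_k\ge\langle a_k+b_k,x\rangle-\tau$ and $t_k\ge0$. It follows that

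$$\langle g,x-z_T\rangle=\|g\|^2-\sum_{k=1}^T(1-t_k)\big(\langle a_k+b_k,x\rangle-2t_k\big)\ge\|g\|^2-T\tau=\|g\|(\|g\|-\gamma).$$

Multiplying by $(1-\gamma/\|g\|)_+$ gives the required inequality for $F_1$.

Now let $i\ge2$. Each term of $F_i$ is $1$-Lipschitz, has norm at most $1/4$, and vanishes outside its ball $U_k$. Distinct balls are more than $1/2$ apart, so $F_i$ is $1$-Lipschitz. For $x\in U_k$ with $k<T$,

$$\langle-a_{k+1},x-z_T\rangle=1-\langle a_{k+1},x-z_k\rangle\ge3/4\ge\|F_i(x)\|.$$

This gives the inequality for $F_i$.

(ii) From $\|F_1(x)\|\le\gamma$ we get $\|x-y\|\le2\gamma$ and $\tau\le2\gamma^2/T$. By (3.1),

$$\|\Phi(y,0)-y\|=\|\Phi(y,0)-\Phi(x,\tau)\|\le9\gamma. \tag{3.4}$$

With $t_{T+1}=0$, the coefficient of $a_k+b_k$ in $\Phi(y,0)-y$ is

$$\min\{1,2\max\{t_k,t_{k+1}\}\}-t_k\ \ge\ \min\{t_k,1-t_k\}. \tag{3.5}$$

Let $\bar t_k=1$ if $t_k\ge1/2$, and $\bar t_k=0$ otherwise. By (3.4) and (3.5), the point $\bar y=\sum_k\bar t_k(a_k+b_k)$ is within $9\gamma$ of $y$. If $\bar t_k=0$ and $\bar t_{k+1}=1$ for some $k$, then the left side of (3.5) exceeds $1/2$, contrary to (3.4). Thus $\bar y=z_k$ for some $k\in\{0,\dots,T\}$, and $\|x-z_k\|\le11\gamma<1/4$. If $k<T$, then $\|F_{\iota_k}(x)\|\ge1/4-11\gamma>\gamma$. Hence $k=T$.

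(iii) A point $x\in U_k$ with $k>h$ satisfies $\langle a_k,x\rangle>3/4$ and $\|Q_hx\|\le\sqrt{2T}+1/4\le2T$, so it is $h$-lucky. This proves the first assertion, and also the second for $i\ge2$.

Put $g'=G^h(x)$ and $\tau'=\gamma\|g'\|/T$. Since $Q_hg'=Q_hx$ and $x$ is not $h$-lucky, we have $2\langle a_j,x\rangle\le\tau'$ and $2\langle b_j,x\rangle\le\tau'$ for all $j>h$. Hence $\Phi(x,\tau')=\Phi^h(x,\tau')$. So $g'$ solves (3.2), and $G(x)=G^h(x)$ by uniqueness.

(iv) Outside $U_0\cup\dots\cup U_{T-1}$, only $F_1$ can be nonzero. For $x\in U_k$ with $k<T$, only $F_1$ and $F_{\iota_k}$ can be nonzero. There $\alpha=\langle a_{k+1},x\rangle<1/4$, so $t_{k+1}\ge(2\alpha-\tau)_+\ge\alpha-\tau/2$. Therefore $\langle g,a_{k+1}\rangle\le\tau/2\le\|g\|/2$, which gives

$$\langle F_1(x),F_{\iota_k}(x)\rangle\ge-\tfrac12\|F_1(x)\|\,\|F_{\iota_k}(x)\|.$$

Hence $\|F_1(x)+F_{\iota_k}(x)\|^2\ge\frac12\big(\|F_1(x)\|^2+\|F_{\iota_k}(x)\|^2\big)$. □

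**Theorem 3.4** *Let $N\ge2$, $\kappa\ge600$, $q\ge1$ and $d\ge\kappa^4\ln(\kappa q)$. Suppose that, in every run on every instance, a protocol makes at most $q$ evaluations in total and has cost at most $10^{-9}Nd\kappa^2$. Then there is an instance on which it outputs an $\varepsilon$-solution with probability at most $1/5$.*

*Proof* The argument has four steps.

*Step* 1. *A random instance and a simulated run.* Put $T=\lfloor\kappa^2/180000\rfloor\ge2$, and note that $d\ge4T$. Choose the orthonormal family $(a_k,b_k)_{k\le T}$ uniformly at random. Independently, choose the indices $\iota_k$ independently and uniformly from $\{2,\dots,N\}$.

By Lemma 3.3(i), the operators $x\mapsto50\varepsilon F_i(Lx/(300\varepsilon))$ are $L$-Lipschitz and have a common Minty solution of norm $300\sqrt{2T}\,\varepsilon/L\le D$. After this change of scale, the task is to find $x$ with $\max_i\|F_i(x)\|\le\gamma$. By averaging, it suffices to fix the seed and bound the success probability over the random instance.

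The *simulated run* has a level $h$, initially $0$. At level $h<T$, evaluations are answered with the operators $F_i^h$. When processor $\iota_h$ evaluates at a point of $U_h$, it receives its answer and the level becomes $h+1$. The simulation ends when a point is output or level $T$ is reached. We also stop it if the next action is undefined or would exceed one of the two budgets.

*Step* 2. *Lucky points are improbable.* The simulated run produces at most $q+1$ points, counting the output. Fix $j$ and $h<T$, and consider the event that the $j$th point is produced at level $h$. This event, and the point itself on this event, are determined by the indices $\iota_k$ and by $(a_k,b_k)_{k\le h}$. Indeed, the only answer given at a level at most $h$ that involves another vector is the one that raises the level to $h+1$.

Given these data, each remaining vector is uniform on the unit sphere of the range of $Q_h$, whose dimension is at least $d/2$. Apply Lemma 2.3 with $t=\gamma/(2T)=1/(100T)$. The probability that some point is lucky for the level at which it is produced is at most

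$$2T(q+1)\exp\Big(-\frac{d}{4\cdot10^4\,T^2}\Big)\le\frac{2T(q+1)}{(\kappa q)^2}\le\frac1{10}.$$

If there is no such point, Lemma 3.3(iii) shows that the real run agrees with the simulated run for as long as the latter lasts. If, in addition, level $T$ is not reached, then the output lies outside $U_T$, and the protocol fails by Lemma 3.3(ii). Thus

$$\Pr(\text{success})\le\tfrac1{10}+\Pr(\text{the simulated run reaches level }T). \tag{3.6}$$

*Step* 3. *A level is rarely cheap.* Put $\beta=(N-1)d/320$. Call a level $h\in\{1,\dots,T-1\}$ *cheap* if it is entered, is raised to $h+1$, and the messages sent in between have total cost at most $\beta$. We claim that each level is cheap with probability at most $1/20$.

Condition on

$$\mathcal G=\big((a_k,b_k)_{k<h},\ a_h,\ \iota_0,\dots,\iota_{h-1}\big).$$

These data determine whether level $h$ is entered, and they determine the whole run up to that moment. Assume that it is entered. Given $\mathcal G$, the vector $b_h$ is uniform on the unit sphere of a subspace $V$ of dimension at least $d/2$. The index $\iota_h$ is uniform and independent of $b_h$.

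Define the *blank continuation* by continuing the run at level $h$, with the term $k=h$ deleted from the operators $F_i^h$, $i\ge2$, and with no further change of level. It depends only on $\mathcal G$ and $b_h$. It agrees with the simulated run until processor $\iota_h$ first chooses an evaluation point in $U_h$.

In the blank continuation, the operator of each processor $i\ge2$ is determined by $\mathcal G$. Its evaluation points are therefore determined by $\mathcal G$ and by the messages it receives after level $h$ is entered. As long as these messages have total cost at most $d/8$, they are nonempty binary strings of total length at most $d/8$. The number of such sequences is at most

$$1+\sum_{1\le l\le d/8}2^l\,2^{l-1}\le4^{d/8}.$$

Hence there is a set $X_i$, determined by $\mathcal G$ and of size at most $q\,4^{d/8}$, that contains every point evaluated by processor $i$ during this period.

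Fix a point $x$, and let $v$ be the projection of $x-z_{h-1}-a_h$ onto $V$. If $x\in U_h$, then $\|v-b_h\|<1/4$. In that case $v\ne0$ and $\langle b_h,v/\|v\|\rangle\ge\sqrt{15}/4$. By Lemma 2.3, this has probability at most $e^{-15d/64}$. Since $\iota_h$ is independent of $b_h$,

$$\Pr(X_{\iota_h}\cap U_h\ne\emptyset\mid\mathcal G)\le q\,4^{d/8}e^{-15d/64}\le qe^{-d/20}\le\frac1{40}. \tag{3.7}$$

Next, take the longest initial part of the blank continuation whose total cost is at most $\beta$. Let $I$ be the set of processors $i\ge2$ that receive messages of total cost more than $d/8$ in this part. Then $|I|\le8\beta/d=(N-1)/40$. Since $I$ depends only on $\mathcal G$ and $b_h$,

$$\Pr(\iota_h\in I\mid\mathcal G)\le\frac1{40}. \tag{3.8}$$

If level $h$ is cheap, processor $\iota_h$ evaluates at a point of $U_h$ within this initial part. Then $\iota_h\in I$ or $X_{\iota_h}\cap U_h\ne\emptyset$. The claim follows from (3.7) and (3.8).

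*Step* 4. *Summation over the levels.* Since $T-1\ge\kappa^2/540000$ and $N-1\ge N/2$, we have

$$\frac{\beta(T-1)}2>10^{-9}Nd\kappa^2 .$$

So if the simulated run reaches level $T$, at least half of the levels $1,\dots,T-1$ are cheap. By Step 3 and Markov's inequality, this has probability at most $1/10$. The theorem now follows from (3.6). □

Combining Theorems 3.2 and 3.4 gives the exact orders.

**Corollary 3.5** *Let $N\ge2$, $\kappa\ge600$, $q\ge300N\kappa^2$ and $d\ge\kappa^4\ln(\kappa q)$. Consider protocols that make at most $q$ evaluations and succeed with probability at least $2/3$ on every instance. Their optimal worst-case numbers of bits, messages and rounds are*

$$\Theta(Nd\kappa^2),\qquad\Theta(N\kappa^2),\qquad\Theta(\kappa^2),$$

*respectively, with absolute constants. The last two statements allow messages of unlimited size.*

**Remark 3.6** (1) In this range, no inertial rule, line search or sharing of cuts can improve the order of the number of rounds in Theorem 3.2(i).

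(2) By Lemma 3.3(i), the hard instances satisfy the stronger condition $\langle F_i(x),x-x^*\rangle\ge\|F_i(x)\|^2/L$.

(3) By Lemma 3.3(iv), Theorem 3.4 also holds for the task of finding $x$ with $\|\sum_iF_i(x)\|\le\varepsilon/2$. Under the same restrictions on $\kappa$, $q$ and $d$, a single variational inequality with a Minty solution therefore needs $\Omega(d\kappa^2)$ bits when its operator is split between two machines.

## 4 Comparison with monotone and image restoration problems

We show that Theorem 3.4 fails for monotone operators, and that it also fails without a restriction on $q$. The protocol combines Nesterov's accelerated method for a maximum of smooth functions [13, Sect. 2.3] with a local procedure of Frank–Wolfe type [8].

**Theorem 4.1** *Assume* (A1), (A2) *and $\kappa\ge2$. In each of the following cases, a deterministic protocol finds an $\varepsilon$-solution in $\lceil8\kappa\rceil$ rounds with $O(Nd\kappa\log\kappa)$ bits:*

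(a) *every $F_i$ is monotone, and each processor may make $\kappa^{O(1)}$ evaluations, a number independent of $N$ and $d$;*

(b) *no monotonicity is assumed, and each processor may make $(200\kappa)^d$ evaluations.*

*Proof* Rescale so that $L=D=1$ and $\varepsilon=1/\kappa$. Let $B$ be the closed unit ball, and put

$$n=\lceil8\kappa\rceil,\qquad\tau=\frac{\varepsilon^2}{512n},\qquad\eta=\frac{\varepsilon^2}{50}.$$

*Step* 1. *Convex sets of approximate solutions.* Let $Y\subset3B$ be an $\varepsilon/32$-net of $3B$ with at most $(200\kappa)^d$ points. The set

$$S_i=\{z\in2B:\langle F_i(y),z-y\rangle\le\eta\ \text{ for all }y\in Y\}$$

is compact and convex, and it contains $x^*$. Suppose that $z\in2B$ and $\|F_i(z)\|>\varepsilon/2$. Choose $y\in Y$ within $\varepsilon/32$ of $z-\frac\varepsilon8F_i(z)/\|F_i(z)\|$. Then

$$\langle F_i(y),z-y\rangle\ge\frac\varepsilon2\cdot\frac{3\varepsilon}{32}-\Big(\frac{5\varepsilon}{32}\Big)^2>\eta .$$

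Hence $\|F_i\|\le\varepsilon/2$ on $S_i$.

*Step* 2. *Given $g\in3B$, processor $i$ can find $z\in S_i$ with $\langle g,z-x^*\rangle\le\tau$.* In case (b), it evaluates $F_i$ on $Y$ once and then knows $S_i$.

In case (a), put $\mu=\eta/100$ and $\phi(z)=\langle g,z\rangle+13(\|z\|-1)_+$. The function $\phi$ is convex and $16$-Lipschitz. Starting at $0$, take $m=\lceil(15/(\mu\tau))^2\rceil$ projected steps on $3B$ with step size $3/(5\sqrt m)$, using vectors $h_j\in F_i(y_j)+\mu\,\partial\phi(y_j)$ at the iterates $y_j$. Since $F_i(x^*)=0$, we have $\|h_j\|\le5$. Summing the projection inequalities gives

$$\frac1m\sum_j\langle h_j,y_j-y\rangle\le\frac{15}{\sqrt m}\le\mu\tau\quad\text{for all }y\in3B .$$

By monotonicity and convexity, the average $z$ of the $y_j$ satisfies

$$\langle F_i(y),z-y\rangle+\mu\big(\phi(z)-\phi(y)\big)\le\mu\tau\quad\text{for all }y\in3B .$$

Taking $y=x^*$ yields $\langle g,z-x^*\rangle\le\tau$ and $13(\|z\|-1)_+\le\tau+12$, so $z\in2B$. For general $y\in3B$, we obtain $\langle F_i(y),z-y\rangle\le97\mu\le\eta$. Thus $z\in S_i$.

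*Step* 3. *Given $y\in B$ and $p^-\in S_i$, processor $i$ can find $p\in S_i$ with*

$$\langle y-p,z-p\rangle\le2\tau\quad\text{for }z\in\{x^*,p^-\}. \tag{4.1}$$

Start with $Z=\{p^-\}$. Let $p$ be the projection of $y$ onto $\operatorname{conv}Z$, and obtain $z$ from Step 2 with $g=p-y$. If $\langle y-p,z-p\rangle\le\tau$, then (4.1) holds. Otherwise, add $z$ to $Z$ and repeat. Comparison with the point $p+\frac\tau{16}(z-p)$ shows that each repetition reduces $\|y-p\|^2$ by at least $\tau^2/16$. There are therefore at most $144/\tau^2$ repetitions.

*Step* 4. *The accelerated rounds.* Let $x_0=v_0=0$ and $\alpha_t=2/(t+2)$. In round $t=0,\dots,n-1$, the coordinator sends $y_t=(1-\alpha_t)x_t+\alpha_tv_t$, rounded to a $\tau$-net of $B$. Processor $i$ applies Step 3 with its previous exact answer as $p^-$. In the first round, it takes for $p^-$ any point supplied by Step 2. It returns its new answer, rounded to a $\tau$-net of $2B$. Each message has $O(d\log\kappa)$ bits.

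Denote the rounded answer by $p_{t+1}^i$, and the rounded initial point by $p_0^i$. Rounding changes each of the two factors in (4.1) by at most $2\tau$, and their norms are at most $3$ and $4$. Hence

$$\langle y_t-p_{t+1}^i,z-p_{t+1}^i\rangle\le16\tau\quad\text{for all }z\text{ on the segment }[p_t^i,x^*]. \tag{4.2}$$

The coordinator computes

$$v_{t+1}=\arg\min_{v\in B}\ \max_i\|(1-\alpha_t)x_t+\alpha_tv-p_{t+1}^i\|^2,\qquad x_{t+1}=(1-\alpha_t)x_t+\alpha_tv_{t+1}.$$

Put $r_t=\max_i\|x_t-p_t^i\|$ and $w=(1-\alpha_t)x_t+\alpha_tx^*$. For $p=p_{t+1}^i$ and $z=(1-\alpha_t)p_t^i+\alpha_tx^*$, inequality (4.2) gives

$$\|w-p\|^2=\|w-y_t\|^2+2\langle w-p,y_t-p\rangle-\|y_t-p\|^2\le\|w-y_t\|^2+\|w-z\|^2+32\tau .$$

By strong convexity of the problem defining $v_{t+1}$, it follows that

$$r_{t+1}^2+\alpha_t^2\|v_{t+1}-x^*\|^2\le\max_i\|w-p_{t+1}^i\|^2\le(1-\alpha_t)^2r_t^2+\alpha_t^2\|v_t-x^*\|^2+32\tau .$$

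Divide by $\alpha_t^2$ and sum over $t$, using $\alpha_0=1$ and $(1-\alpha_t)/\alpha_t\le1/\alpha_{t-1}$. This gives

$$r_n^2\le\frac4{(n+1)^2}+32n\tau\le\frac{\varepsilon^2}8 .$$

Thus $x_n$ is within $r_n+\tau\le\varepsilon/2$ of every $S_i$. By Step 1 and (A1), it is an $\varepsilon$-solution. □

The image restoration experiments in [14] use the operators $F_i(s)=A_i^T(A_is-b_i)$, with blurring matrices $A_i$ and observed images $b_i$. These operators are monotone. When they have a common zero, they fall under Theorem 4.1(a), so the lower bound does not apply to that subclass.

## 5 Conclusion

For common equilibrium problems given by Lipschitz operators with a common Minty solution, we have determined the optimal numbers of bits, messages and rounds up to absolute constants, in the range of Corollary 3.5. Sending $\Theta(d)$ bits to every processor in each of $\Theta(\kappa^2)$ rounds is optimal there, already for two processors. Monotonicity, or exponentially many local evaluations, reduces the number of rounds to $O(\kappa)$. We have not determined the bit complexity for $d<\kappa^4\ln(\kappa q)$, and we do not claim that Theorem 4.1 is optimal.

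## References

1. Alistarh, D., Grubic, D., Li, J., Tomioka, R., Vojnovic, M.: QSGD: communication-efficient SGD via gradient quantization and encoding. Adv. Neural Inf. Process. Syst. **30** (2017)
2. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432
3. Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. Adv. Neural Inf. Process. Syst. **28** (2015)
4. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1–58. Cambridge University Press, Cambridge (1997)
5. Beznosikov, A., Richtárik, P., Diskin, M., Ryabinin, M., Gasnikov, A.: Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. Adv. Neural Inf. Process. Syst. **35** (2022)
6. Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277–310 (2015)
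7. Dinh, B.V., Kim, D.S.: Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space. J. Comput. Appl. Math. **302**, 106–117 (2016)
8. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Nav. Res. Logist. Q. **3**, 95–110 (1956)
9. Ghadiri, M., Lee, Y.T., Padmanabhan, S., Swartworth, W., Woodruff, D., Ye, G.: Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146
10. Iyiola, O.S., Ogbuisi, F.U., Shehu, Y.: An inertial type iterative method with Armijo linesearch for nonmonotone equilibrium problems. Calcolo **55**, 52 (2018)
11. Korhonen, J.H., Alistarh, D.: Towards tight communication lower bounds for distributed optimisation. Adv. Neural Inf. Process. Syst. **34** (2021)
12. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complex. **10**(4), 451–463 (1994)
13. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
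14. Suantai, S., Yambangwai, D., Cholamjiak, W.: Solving common nonmonotone equilibrium problems using an inertial parallel hybrid algorithm with Armijo line search with applications to image recovery. Adv. Differ. Equ. (2021)
15. Tsitsiklis, J.N., Luo, Z.-Q.: Communication complexity of convex optimization. J. Complex. **3**(3), 231–243 (1987)
16. Vempala, S.S., Wang, R., Woodruff, D.P.: The communication complexity of optimization. arXiv:1906.05832
17. Woodworth, B., Wang, J., Smith, A., McMahan, B., Srebro, N.: Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. Adv. Neural Inf. Process. Syst. **31** (2018)
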